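\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\alg}{\texttt{Sheaf-FMTL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bP}{\bm{P}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bg}{\bm{g}}

\title{Convergence of Decentralized Sheaf-Based Multi-Task Learning:\\ A Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\alg} algorithm of Ben Issaid, Vepakomma and Bennis trains the models of a network of clients together with the linear maps through which neighbors compare them. Their main theorem bounds the average squared gradient norm over $K$ iterations by $\Delta/(\rho K)$, where $\Delta$ is the initial optimality gap and $\rho$ depends on the learning rates. We show that this inequality is false as stated, already for two clients with scalar quadratic losses. We then prove it with $\Delta$ replaced by $\Delta+2\|\bP^0\|_F^2/\rho$, where $\bP^0$ collects the initial maps. The assumptions, the stationarity measure and the $\mathcal{O}(1/K)$ rate are unchanged, and the allowed learning rate for the models grows by a factor equal to the number of clients. The proof consists of expanding one square, applying the descent lemma to the losses, and telescoping. No multiplicative constant can replace the added term, and its coefficient is optimal up to a factor of two.
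\end{abstract}

\section{Introduction}\label{intro}
In federated multi-task learning (FMTL), each client fits its own model, and a penalty couples the models of related clients \citep{smith2017,dinh2022}. \citet{benissaid2025} use a cellular sheaf to define such a penalty for models of different sizes. Two neighbors map their parameters into a common space and pay for the distance between the images. The resulting algorithm, {\alg}, alternates a gradient step on the models with a gradient step on these \emph{restriction maps}. Theorem~1 of that paper asserts an explicit $\mathcal{O}(1/K)$ stationarity bound, for learning rates that do not depend on the size of the maps.

The usual way to prove such a bound is to show that both steps decrease the objective. Here the curvature of the objective in the models grows with the maps, so a model step can increase it. The original argument omits this curvature, and the stated inequality fails as a result. One could shrink the learning rate until descent is restored, but that would give up part of the range the theorem is meant to cover. This leads to the following question:

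\textbf{``Does {\alg} converge at rate $\mathcal{O}(1/K)$ under the original hypotheses alone, and is there a short reason why?''}

The answer to both parts is yes. Every map step lowers the squared Frobenius norm of the maps by at least a fixed multiple of the squared disagreement between neighbors. The same disagreement is the only error in the descent inequality for the local losses. The initial size of the maps therefore pays for all the errors of the run.

\textbf{Contributions.} We do not prove the original inequality with its original constant, because it is false. We prove the following instead.
\begin{itemize}
\item Under the original hypotheses, and for every initialization they allow, the inequality holds with one added term (Theorem~\ref{main}). The condition $\alpha<2/(NL)$ on the model learning rate can be relaxed to $\alpha<2/L$.
\item The proof (Appendix~\ref{app:main}) telescopes a single potential. It avoids the masking matrix, semidefinite comparison and trace computation of the original argument, and it needs no smoothness constant for the joint objective.
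\item Two-client examples refute the original inequality, show that the added term is tight up to a factor of two, and rule out any repair by a multiplicative constant (Section~\ref{examples}).
\item The original inequality does hold verbatim when the initial maps are small and the initial models agree on every edge (Proposition~\ref{small}).
\end{itemize}

\section{Related Work}\label{related}
\textbf{Sheaf-based federated learning.} The problem, the algorithm and the assumptions are those of \citet{benissaid2025}, whose arXiv version we follow. We know of no other proof of their theorem and no earlier correction of it. \citet{ghalkha2025} use the same two updates inside a multimodal method. \citet{dacunto2026} prove convergence of a different alternating scheme, whose maps are constrained to be isometries and are updated by exact minimization. Such maps have fixed norm, so the issue studied here does not arise for them.

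\textbf{Sheaf dynamics.} \citet{hansen2021} introduced the joint continuous-time evolution of node values and restriction maps, which corresponds to our setting with zero losses. The edge-by-edge view of the map dynamics, and the observation that the Frobenius norm of the maps does not increase, come from their work. \citet{bosca2026} extend these flows to partly frozen values and maps. We use a quantitative discrete-time form of this monotonicity in the presence of nonconvex losses.

\textbf{Least mean squares and inexact gradients.} On a single edge, the map step is the least-mean-squares (Widrow--Hoff) rule with target zero. Bounding the total squared error of that rule by the initial squared distance to the target is classical \citep{cesabianchi1993,hassibi1993}, and the first step of our proof is that argument. Analyzing a perturbed gradient step through the descent lemma for the unperturbed function is also standard \citep{bertsekas2000}. What we add is the observation that, for {\alg}, the first technique controls exactly the error left by the second.

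\section{Convergence of Sheaf-based Federated Multi-Task Learning}\label{setup}
\subsection{Problem Setting}
There are $N$ clients, placed on the vertices of a simple graph with edge set $\mathcal{E}$. Each edge is listed once, with an arbitrary orientation, and $\mathcal{N}_i$ denotes the neighbors of $i$. Client $i$ holds a model $\bt_i\in\R^{d_i}$, a differentiable loss $f_i:\R^{d_i}\to\R$, and a restriction map $\bP_{ij}\in\R^{d_{ij}\times d_i}$ for each $j\in\mathcal{N}_i$, where $d_{ij}=d_{ji}$. We stack the models into $\bt$ and put $f(\bt)=\sum_i f_i(\bt_i)$. For an edge $e=(i,j)$, write
\[
\bP_e=\begin{bmatrix}\bP_{ij}&-\bP_{ji}\end{bmatrix},\qquad
\bt_e=\begin{bmatrix}\bt_i\\ \bt_j\end{bmatrix}.
\]
The coboundary matrix $\bP$ is defined by $(\bP\bt)_e=\bP_e\bt_e=\bP_{ij}\bt_i-\bP_{ji}\bt_j$. Thus $\|\bP\|_F^2=\sum_e\|\bP_e\|_F^2$, and $\bP^T\bP$ is the sheaf Laplacian. For $\lambda>0$, the objective is
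\begin{align}\label{objective}
\Psi(\bt,\bP)=f(\bt)+\frac{\lambda}{2}\|\bP\bt\|^2 .
\end{align}
Its partial gradients are $\nabla_{\bt}\Psi=\nabla f(\bt)+\lambda\bP^T\bP\bt$ and $\nabla_{\bP_e}\Psi=\lambda\bP_e\bt_e\bt_e^T$. Stationarity is measured by $\|\nabla\Psi\|^2=\|\nabla_{\bt}\Psi\|^2+\|\nabla_{\bP}\Psi\|_F^2$, where
\begin{align}\label{gradP}
\|\nabla_{\bP}\Psi\|_F^2=\lambda^2\sum_{e\in\mathcal{E}}\|\bt_e\|^2\|\bP_e\bt_e\|^2\le\lambda^2\|\bt\|^2\|\bP\bt\|^2 .
\end{align}

\subsection{Algorithm \& Convergence Analysis}
Given learning rates $\alpha,\eta>0$, iteration $k$ of {\alg} performs, for all $i$ and all $j\in\mathcal{N}_i$,
\begin{align*}
\bt_i^{k+1}&=\bt_i^k-\alpha\Big(\nabla f_i(\bt_i^k)+\lambda\sum_{j\in\mathcal{N}_i}(\bP_{ij}^k)^T(\bP_{ij}^k\bt_i^k-\bP_{ji}^k\bt_j^k)\Big),\\
\bP_{ij}^{k+1}&=\bP_{ij}^k-\eta\lambda(\bP_{ij}^k\bt_i^{k+1}-\bP_{ji}^k\bt_j^{k+1})(\bt_i^{k+1})^T .
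\end{align*}
Stacking the models, and pairing the two maps of each edge, gives
\begin{align}\label{updates}
\bt^{k+1}=\bt^k-\alpha\nabla_{\bt}\Psi(\bt^k,\bP^k),\qquad
\bP_e^{k+1}=\bP_e^k-\eta\lambda\,\bP_e^k\bt_e^{k+1}(\bt_e^{k+1})^T .
\end{align}
We keep the two assumptions of \citet{benissaid2025}.

\textbf{Assumption 1 (Smoothness).} Every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.

\textbf{Assumption 2 (Bounded domain).} For some $D_\theta>0$, all iterates satisfy $\|\bt^k\|\le D_\theta$.

The algorithm has no projection step, so Assumption~2 is a condition on the iterates. The original proof uses it in the same way. Let $\Psi^\star$ be the optimal value of $\Psi$, which we take to be finite since the bounds are otherwise vacuous, and set
\[
\Delta=\Psi(\bt^0,\bP^0)-\Psi^\star,\qquad
\rho_M=\min\left\{\alpha\Big(1-\frac{\alpha M}{2}\Big),\ \eta\Big(1-\frac{\eta\lambda D_\theta^2}{2}\Big)\right\}\quad(M>0).
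\]
Theorem~1 of \citet{benissaid2025} asserts that, under Assumptions 1 and 2 with $\alpha<2/(NL)$ and $\eta<2/(\lambda D_\theta^2)$,
\begin{align}\label{original}
\frac1K\sum_{k=0}^{K-1}\|\nabla\Psi(\bt^k,\bP^k)\|^2\le\frac{\Delta}{\rho_{NL}K}.
\end{align}
Section~\ref{example1} refutes this. The corrected statement is as follows.

\begin{theorem}\label{main}
Suppose that Assumptions 1 and 2 hold, that $\alpha<2/L$ and that $\eta<2/(\lambda D_\theta^2)$. Then, for every $\rho\in(0,\rho_L]$ and every $K\ge1$,
\begin{align}\label{corrected}
\frac1K\sum_{k=0}^{K-1}\|\nabla\Psi(\bt^k,\bP^k)\|^2\le\frac{1}{\rho K}\left(\Delta+\frac{2\|\bP^0\|_F^2}{\rho}\right).
\end{align}
In particular, when $\alpha<2/(NL)$, one may take the original constant $\rho=\rho_{NL}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof takes one inequality from the map step and one from the model step. Together they show that the potential $f(\bt)+2\lambda\|\bP\bt\|^2+\frac{5}{4\rho}\|\bP\|_F^2$ drops by at least $\rho\|\nabla\Psi\|^2$ in each iteration, whether or not $\Psi$ decreases.

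\begin{remark}
Three steps in Appendix~E of \citet{benissaid2025} are not valid as written. First, the estimate for the model step drops the term $\frac\lambda2\|\bP^k(\bt^{k+1}-\bt^k)\|^2$. Second, the estimate for the map step assumes that zeroing entries of a matrix $\bm{A}$ lowers $\bm{A}^T\bm{A}$ in the semidefinite order. This fails when $[1\ \ {-1}]$ becomes $[1\ \ 0]$, as the vector $(1,1)^T$ shows. Third, the map gradient is estimated at $(\bt^{k+1},\bP^k)$, while the conclusion concerns $(\bt^k,\bP^k)$.
\end{remark}

\begin{remark}
That appendix takes the map gradient to be the full matrix $\lambda\bP\bt\bt^T$, including the entries outside the block pattern of $\bP$. Its squared norm is the right-hand side of (\ref{gradP}). Our proof uses only that right-hand side, so Theorem~\ref{main} holds under either convention.
\end{remark}

\subsection{A Special Case}
If the model learning rate also accounts for the initial maps, then $\Psi$ does decrease, and only the first map gradient has to be added to the bound.

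\begin{proposition}\label{small}
Suppose that Assumptions 1 and 2 hold, and let $M\ge L+\lambda\|\bP^0\|_F^2$. If $\alpha<2/M$ and $\eta<2/(\lambda D_\theta^2)$, then for every $K\ge1$,
\[
\sum_{k=0}^{K-1}\|\nabla\Psi(\bt^k,\bP^k)\|^2\le\frac{\Delta}{\rho_M}+\|\nabla_{\bP}\Psi(\bt^0,\bP^0)\|_F^2 .
\]
In particular, (\ref{original}) holds under its original hypotheses if also $\lambda\|\bP^0\|_F^2\le(N-1)L$ and $\bP^0\bt^0=\bm0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\section{Examples}\label{examples}
This section shows why the statement had to change. The proof of Theorem~\ref{main} does not depend on it.

\subsection{Setup}\label{examplesetup}
Take two clients joined by one edge, with scalar models, scalar maps, and losses $f_1(z)=f_2(z)=Lz^2/2$, where $0<L\le1$. Then $\Psi^\star=0$. Choose
\[
\lambda=\tfrac12,\qquad\alpha=\tfrac12,\qquad\eta=1,\qquad D_\theta^2=2 .
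\]
Both original learning-rate conditions hold, and $\rho_{NL}=(2-L)/4$, $\rho_L=(4-L)/8$. The algorithm preserves states of the form $\theta_1=\theta_2=x$, $P_{12}=-P_{21}=p$, and acts on them by
\begin{align}\label{scalar}
x_{k+1}=\Big(1-\frac{L+p_k^2}{2}\Big)x_k,\qquad p_{k+1}=(1-x_{k+1}^2)\,p_k .
\end{align}
At such a state,
\begin{align}\label{values}
\Psi=(L+p^2)x^2,\qquad\|\nabla_{\bt}\Psi\|^2=2(L+p^2)^2x^2,\qquad\|\nabla_{\bP}\Psi\|_F^2=2p^2x^4,\qquad\|\bP\|_F^2=2p^2 .
\end{align}
Assumption~2 says that $|x_k|\le1$ for all $k$.

\subsection{Example 1: the original inequality fails}\label{example1}
Start from $x_0=1$ and $p_0^2=4-L$. By (\ref{scalar}), $x_1=-1$ and $p_1=0$. From then on $p_k=0$ and $x_{k+1}=(1-L/2)x_k$, so Assumption~2 holds. By (\ref{values}),
\[
\Delta=4,\qquad\|\nabla\Psi(\bt^0,\bP^0)\|^2=32+(8-2L),\qquad\|\bP^0\|_F^2=8-2L .
\]
For $L=1$, the left-hand side of (\ref{original}) is at least $38/K$, and the right-hand side is $16/K$. Hence \emph{(\ref{original}) fails for every $K\ge1$}. The model gradient alone contributes $32/K$, so evaluating the map gradient elsewhere would not help.

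The same example shows that Theorem~\ref{main} is nearly tight. Suppose that (\ref{corrected}) holds with an absolute constant $c$ in place of $2$, for $\rho=\rho_L$ or for $\rho=\rho_{NL}$. Both tend to $1/2$ as $L\to0$. Taking $K=1$ and passing to this limit gives $40\le2(4+16c)$, so $c\ge1$.

\subsection{Example 2: no multiplicative constant suffices}
One might hope to keep the form of (\ref{original}) by using a smaller $\rho$, perhaps one that depends on the initial maps. This is impossible.

\begin{proposition}\label{additive}
In the setup of Section~\ref{examplesetup}, let $L=1$, $p_0^2=7/2$ and $0<x_0^2\le1/8$. Then Assumption~2 holds, $\Delta=9x_0^2/2$, and
\[
\sum_{k=0}^{\infty}\|\nabla_{\bt}\Psi(\bt^k,\bP^k)\|^2\ge\frac17 .
\]
Consequently, the right-hand side of (\ref{original}) cannot be replaced by $C\Delta/K$ for any finite $C$ that depends only on the graph, the losses, $L$, $\lambda$, $\alpha$, $\eta$, $D_\theta$ and $\bP^0$.
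\end{proposition}
\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

\section{Conclusion}
The $\mathcal{O}(1/K)$ rate claimed for {\alg} holds over the whole original range of learning rates, but the stated constant needs an additive correction. The correction and the short proof have the same source: the squared norm of the initial maps bounds the total squared disagreement that the algorithm can accumulate. As in the original theorem, we use exact gradients and assume that the models stay bounded.

\appendix

\section{Proof of Theorem~\ref{main}}\label{app:main}
The only outside fact we use is the descent lemma \citep[Lemma~1.2.3]{nesterov2004}: if $\nabla h$ is $L$-Lipschitz, then $h(\bm{y})\le h(\bm{x})+\langle\nabla h(\bm{x}),\bm{y}-\bm{x}\rangle+\frac L2\|\bm{y}-\bm{x}\|^2$. It applies to $f$ with constant $L$, because the $f_i$ depend on disjoint blocks of variables. Write
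\[
\br^k=\bP^k\bt^k,\qquad\bs^k=\bP^k\bt^{k+1},\qquad\bg^k=\nabla_{\bt}\Psi(\bt^k,\bP^k)=\nabla f(\bt^k)+\lambda(\bP^k)^T\br^k .
\]
Note also that $2\rho\lambda D_\theta^2\le\eta\lambda D_\theta^2(2-\eta\lambda D_\theta^2)\le1$.

\textbf{The map step.} For an edge $e$, put $t_e=\eta\lambda\|\bt_e^{k+1}\|^2$. Assumption~2 gives $0\le t_e<2$ and $\eta(2-t_e)\ge2\rho$. The update is $\bP_e^{k+1}=\bP_e^k-\eta\lambda\bs_e^k(\bt_e^{k+1})^T$. Applying it to $\bt_e^{k+1}$, and expanding its squared norm, we get
\begin{align}\label{edge}
\br_e^{k+1}=(1-t_e)\bs_e^k,\qquad
\|\bP_e^{k+1}\|_F^2=\|\bP_e^k\|_F^2-\eta\lambda(2-t_e)\|\bs_e^k\|^2 .
\end{align}
Summing over the edges yields
\begin{align}\label{maps}
\|\br^{k+1}\|^2\le\|\bs^k\|^2,\qquad
2\lambda\rho\|\bs^k\|^2\le\|\bP^k\|_F^2-\|\bP^{k+1}\|_F^2 .
\end{align}

\textbf{The model step.} Since $\alpha\bP^k\bg^k=\br^k-\bs^k$, the descent lemma gives
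\begin{align*}
f(\bt^{k+1})-f(\bt^k)
&\le-\alpha\big\langle\bg^k-\lambda(\bP^k)^T\br^k,\ \bg^k\big\rangle+\frac{\alpha^2L}{2}\|\bg^k\|^2\\
&\le-\rho\|\bg^k\|^2+\lambda\langle\br^k,\br^k-\bs^k\rangle .
\end{align*}
The last inner product is at most $\frac32\|\br^k\|^2+\frac12\|\bs^k\|^2$. By (\ref{gradP}), we also have $\rho\|\nabla_{\bP}\Psi(\bt^k,\bP^k)\|_F^2\le\rho\lambda^2D_\theta^2\|\br^k\|^2\le\frac\lambda2\|\br^k\|^2$. Therefore
\begin{align}\label{models}
\rho\|\nabla\Psi(\bt^k,\bP^k)\|^2\le f(\bt^k)-f(\bt^{k+1})+2\lambda\|\br^k\|^2+\frac\lambda2\|\bs^k\|^2 .
\end{align}

\textbf{Telescoping.} Let $V_k=f(\bt^k)+2\lambda\|\br^k\|^2+\frac{5}{4\rho}\|\bP^k\|_F^2$. By (\ref{maps}) and then (\ref{models}),
\[
V_k-V_{k+1}\ge f(\bt^k)-f(\bt^{k+1})+2\lambda\|\br^k\|^2-2\lambda\|\bs^k\|^2+\frac{5\lambda}{2}\|\bs^k\|^2\ge\rho\|\nabla\Psi(\bt^k,\bP^k)\|^2 .
\]
Sum over $k<K$, and use $V_K\ge\Psi(\bt^K,\bP^K)\ge\Psi^\star$ and $\lambda\|\br^0\|^2\le\lambda D_\theta^2\|\bP^0\|_F^2\le\|\bP^0\|_F^2/(2\rho)$:
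\[
\rho\sum_{k=0}^{K-1}\|\nabla\Psi(\bt^k,\bP^k)\|^2\le V_0-\Psi^\star=\Delta+\frac{3\lambda}{2}\|\br^0\|^2+\frac{5}{4\rho}\|\bP^0\|_F^2\le\Delta+\frac{2}{\rho}\|\bP^0\|_F^2 .
\]
Dividing by $\rho K$ proves (\ref{corrected}). Finally, $0<\rho_{NL}\le\rho_L$ whenever $\alpha<2/(NL)$. \qed

\section{Proof of Proposition~\ref{small}}\label{app:small}
We keep the notation of Appendix~\ref{app:main}. By (\ref{maps}), $\|\bP^k\|_F\le\|\bP^0\|_F$, so $\Psi(\cdot,\bP^k)$ has an $M$-Lipschitz gradient. The descent lemma gives
\[
\Psi(\bt^k,\bP^k)-\Psi(\bt^{k+1},\bP^k)\ge\rho_M\|\bg^k\|^2 .
\]
By (\ref{edge}) and the equality in (\ref{gradP}),
\begin{align*}
\Psi(\bt^{k+1},\bP^k)-\Psi(\bt^{k+1},\bP^{k+1})
&=\frac\lambda2\sum_e t_e(2-t_e)\|\bs_e^k\|^2\\
&\ge\rho_M\lambda^2\sum_e\|\bt_e^{k+1}\|^2\|\br_e^{k+1}\|^2
=\rho_M\|\nabla_{\bP}\Psi(\bt^{k+1},\bP^{k+1})\|_F^2 .
\end{align*}
Add the two inequalities and sum over $k<K$. The squared model gradients at iterates $0,\dots,K-1$ and the squared map gradients at iterates $1,\dots,K$ then total at most $\Delta/\rho_M$. Adding the map gradient at iterate $0$ proves the bound. For the last claim, take $M=NL$ and note that this gradient vanishes when $\bP^0\bt^0=\bm0$. \qed

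\section{Proof of Proposition~\ref{additive}}\label{app:additive}
Put $u_k=x_k^2$ and $b_k=p_k^2$. With $L=1$, the recursion (\ref{scalar}) becomes
\[
u_{k+1}=\tfrac14(b_k-1)^2u_k,\qquad b_{k+1}=(1-u_{k+1})^2b_k .
\]
Suppose that $3<b_k\le7/2$ and $b_k+u_k\le29/8$, as is the case for $k=0$. Then $u_k<5/8$, so $u_k\le u_{k+1}\le\frac{25}{16}\cdot\frac58<1$. Since $b_k-b_{k+1}=b_k(2-u_{k+1})u_{k+1}$, it follows that
\begin{align}\label{drop}
u_{k+1}\le b_k-b_{k+1}\le7u_{k+1}.
\end{align}
In particular $b_{k+1}+u_{k+1}\le b_k\le7/2$, so the supposition persists as long as $b_k>3$. Each such step lowers $b_k$ by at least $u_0>0$. Hence there is a first index $m$ with $b_m\le3$, and $u_0,\dots,u_m<1$.

Whenever $0\le b_k\le3$ and $u_k\le1$, the recursion gives $u_{k+1}\le u_k$ and $0\le b_{k+1}\le b_k$. Thus $u_k\le1$ for all $k\ge m$ as well, and Assumption~2 holds. By (\ref{values}) and (\ref{drop}),
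\[
\sum_{k=1}^{m}\|\nabla_{\bt}\Psi(\bt^k,\bP^k)\|^2\ge2\sum_{k=1}^m u_k\ge\frac27(b_0-b_m)\ge\frac17 .
\]
Finally, (\ref{values}) gives $\Delta=9x_0^2/2$. This tends to zero as $x_0\to0$, while all the data on which $C$ may depend stay fixed. \qed

\end{document}
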